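# Universality of double-well energies with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double-well energy is the minimum of two uniformly convex quadratic polynomials of the gradient. If both have the same moduli, the relaxation is given by Kohn's formula. We let the moduli differ by an arbitrarily small relative amount and put no bound on the number of components. In every space dimension $n\ge2$, each finite quasiconvex function on $\mathbb R^{m\times n}$ is then a locally uniform limit of relaxed double-well energies restricted to the first $m$ rows. The quasiconvex hull of any $k$ matrices is exactly the zero set of such a restriction, with $2k+1$ additional rows. Consequently, for $n=2$ and a growing number of rows, it is NP-hard to decide whether a relaxed double-well energy vanishes at the origin, and exact linear-programming descriptions of polytopal sections of its zero set can require superpolynomial size. The proof rests on a rigidity theorem for herringbone microstructures.

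**Key Words.** Double-well energy, relaxation, quasiconvexity, laminates, rigidity, linear programming.

**AMS Subject Classification:** 49J45, 74N15, 90C60.

## 1. Introduction

The relaxation of a nonconvex variational problem is linear in the Young measure. Bartels and Roubíček [2] used this fact to solve scalar problems by linear programming. In the vectorial case the measures must be generated by gradients, and the method needs a manageable description of this constraint. In [2, Section 7.1] one vectorial model is shown to be within reach: two compatible quadratic wells with the same elastic moduli. A larger number of wells is named there as an obstacle. Wells with different moduli appear in [2, (7.5)], but only equal moduli are analyzed. One may therefore ask whether having only two wells is what makes a problem manageable.

Several results suggest so. For equal moduli, Kohn [13] and Pipkin [20] found the relaxed energy explicitly. Laminates give the optimal bounds for two well-ordered materials [1]. Chenchiah and Bhattacharya [6] treated unequal moduli in planar linear elasticity and in some three-dimensional cases. Milton [15] asked whether laminates always suffice for two wells in two dimensions, with any number of components. Counterexamples with four components were given recently [3, 9]. They exclude lamination as a general answer, but do not show how complicated a relaxed double well can be.

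We prove that relaxed double wells are as complicated as arbitrary quasiconvex functions. Given an energy $F$ on $\mathbb R^{m\times n}$, $n\ge2$, with $k$ wells of equal moduli, we write down double-well energies $W_\lambda$ with $2k+1$ additional rows such that
$$W_\lambda^{qc}(A,0)\to F^{qc}(A)\qquad\text{as }\lambda\to\infty .$$
The relative difference of the two moduli tends to zero. If the wells of $F$ have nonnegative heights, then $W_\lambda^{qc}(\cdot,0)$ and $F^{qc}$ have the same zeros for every $\lambda$. The space dimension is unchanged. The number of components grows with $k$, so the results make no assertion about three-dimensional elasticity.

The $k$ phases are represented by herringbone patterns of two phases with $k$ different opening angles. Building many materials from two by lamination is an old idea, see e.g. Milton and Cherkaev [16]. There the designer chooses the geometry. Here it is chosen by energy minimization, and the main task is to prove that every competing geometry of low energy also encodes a $k$-phase mixture.

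Section 2 collects known facts about relaxation, and Section 3 defines $W_\lambda$. Section 4 contains the rigidity theorem. The main results, Theorems 5.1 and 5.2, follow in Section 5. In Section 6 we embed 0/1 polytopes into planar double-well problems and obtain lower bounds for exact computation. Section 7 treats two-phase composites.

## 2. The relaxed energies

Let $n\ge 2$ and $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Integrals without a domain are taken over $\mathbb T^n$, and $c$ denotes positive constants that may change from line to line. For a continuous $F:\mathbb R^{m\times n}\to\mathbb R$ that is bounded below, $F^{qc}$ and $F^{rc}$ are its largest quasiconvex and rank-one convex minorants. A *laminate of finite order* is a probability measure obtained from a Dirac mass by finitely many splittings of an atom into two, each preserving the barycenter and having a difference of rank at most one.

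**Proposition 2.1.** (See [7, Chapter 6], [18], [22].)

(i) *We have $F^{qc}\le F^{rc}$ and $F^{qc}(A)=\inf\{\int F(A+\nabla\varphi):\varphi\in W^{1,\infty}(\mathbb T^n;\mathbb R^m)\}$.*

(ii) *$F^{rc}(A)$ is the infimum of $\int F\,d\nu$ over laminates $\nu$ of finite order with barycenter $A$. Each such $\nu$ is the weak\* limit of the distributions of $A+\nabla\varphi_l$ for a bounded sequence $\varphi_l$ in $W^{1,\infty}(\mathbb T^n;\mathbb R^m)$.*

(iii) *If $\varphi_l\in W^{1,2}(\mathbb T^n;\mathbb R^m)$ and the distance of $\nabla\varphi_l$ from a fixed ball tends to zero in $L^2$, then there is a bounded sequence $\psi_l$ in $W^{1,\infty}(\mathbb T^n;\mathbb R^m)$ with $\nabla\psi_l-\nabla\varphi_l\to0$ in $L^2$.*

Part (iii) is Zhang's truncation lemma, whose proof is the same on the torus. The quasiconvex hull $K^{qc}$ of a compact set $K$ is the zero set of $(\operatorname{dist}^2(\cdot,K))^{qc}$.

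A *double-well energy* on $\mathbb R^{M\times n}$ is a function $W=\min\{Q_+,Q_-\}$, where $Q_\pm$ are quadratic polynomials whose Hessians $\mathbb C_\pm$ are positive definite. Its *contrast* is the least $\gamma\ge0$ with
$$(1+\gamma)^{-1}\mathbb C_-\le\mathbb C_+\le(1+\gamma)\mathbb C_- .$$
Kohn's formula covers $\gamma=0$.

We also use the following standard tools.

- Fourier multipliers whose symbols are 0-homogeneous and smooth away from the origin are bounded on $L^p(\mathbb T^n)$ for $1<p<\infty$. The Hardy–Littlewood maximal operator $\mathcal M$ is of weak type $(1,1)$ [10].
- The maximal function and the square function of a martingale are bounded in $L^p$, $1<p<\infty$, by a multiple of the $L^p$-norm of its limit (Doob, Burkholder [5]).
- If two sequences of vector fields converge weakly in $L^2_{loc}$, the first is curl-free, and the divergence of the second is compact in $H^{-1}_{loc}$, then their scalar products converge in distributions to the product of the limits (the div-curl lemma [19]).

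## 3. A double-well energy to approximate $k$ wells

Let $|Y|_C^2=CY:Y$ for a symmetric positive definite tensor $C$, and consider
$$F(Y)=\min_{1\le i\le k}\big(|Y-A_i|_C^2+w_i\big),\qquad Y\in\mathbb R^{m\times n},\quad w_i\ge0. \tag{3.1}$$
Set $I=\{\pm1,\dots,\pm k\}$, $I_0=I\cup\{0\}$ and $M=m+2k+1$. We use the pairwise nonparallel vectors
$$\xi_0=e_1,\qquad \xi_j=je_1+e_2\quad(j\in I).$$
A matrix $Z=(Y,z)\in\mathbb R^{M\times n}$ consists of a block $Y\in\mathbb R^{m\times n}$ and rows $z_a$, $a\in I_0$. Write
$$z_a=g_a\xi_a+h_a,\qquad g_0=z_0\cdot e_1,\qquad g_j=z_j\cdot e_2\quad(j\in I),$$
and abbreviate $g=(g_j)_{j\in I}$, $h=(h_j)_{j\in I}$. Sums over $j$ run over $I$. For $\sigma=\pm1$ define
$$\begin{aligned}
E_\sigma&=\Big|Y-\sigma\sum_j g_jA_{|j|}\Big|_C^2+\sum_j w_{|j|}g_j^2,\\
R_\sigma&=\Big(g_0-\sigma\sum_j jg_j\Big)^2+|h_0|^2,\\
P_\sigma&=\Big(\sum_j g_j-\sigma\Big)^2+21|h|^2,\\
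N&=-\sum_{i,j\in I,\ i\ne j}\frac{z_{i1}z_{j2}-z_{j1}z_{i2}}{i-j}.
\end{aligned}$$
For $\lambda>0$ let
$$Q_\sigma=E_\sigma+\lambda R_\sigma+\lambda^2(P_\sigma+N),\qquad W_\lambda=\min\{Q_+,Q_-\}. \tag{3.2}$$
The term $N$ is a combination of minors, so it integrates to zero when $z$ is the gradient of a periodic map. Its only role is to make the wells uniformly convex.

**Lemma 3.1.** *For every $\lambda>0$, $W_\lambda$ is a double-well energy. Let*
$$\eta=2(2k/\lambda)^{1/2}\max\{k,|A_1|_C,\dots,|A_k|_C\}.$$
*If $\eta\le1/2$, the contrast of $W_\lambda$ is at most $4\eta$.*

*Proof.* Since $z_{j1}=jg_j+h_{j1}$ and $z_{j2}=g_j$,
$$\Big(\sum_j g_j\Big)^2+N=|g|^2-2\sum_{i\ne j}\frac{h_{i1}g_j}{i-j}.$$
By Hilbert's inequality [11], the last sum has modulus at most $\pi|h||g|$. As $2\pi^2<20$, we get
$$\Big(\sum_j g_j\Big)^2+21|h|^2+N\ge\tfrac12|g|^2+|h|^2. \tag{3.3}$$
Thus the quadratic part of $Q_\sigma$ is a sum of nonnegative forms. If it vanishes, then $g=0$ and $h=0$, and hence also $z_0=0$ and $Y=0$.

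Write this quadratic part as $B+\sigma B'$. Then
$$B\ge|Y|_C^2+\lambda g_0^2+\tfrac12\lambda^2|g|^2,\qquad B'=-2CY:\sum_j g_jA_{|j|}-2\lambda g_0\sum_j jg_j .$$
If $\eta\le 1/2$, then $\lambda\ge1$, and the Cauchy–Schwarz inequality gives
$$|B'|\le\eta\,\lambda|g|\,\big(|Y|_C+\lambda^{1/2}|g_0|\big)\le\eta B.$$
Finally, $(1+\eta)/(1-\eta)\le1+4\eta$. □

**Lemma 3.2.** *For $\square\in\{qc,rc\}$ and all $\lambda>0$ we have $0\le W_\lambda^\square(\cdot,0)\le F^\square$.*

*Proof.* The lower bound follows from $W_\lambda\ge\lambda^2N$ and Proposition 2.1(i).

Given $Y$, let $i$ attain the minimum in (3.1). Split $(Y,0)$ with equal weights into the two matrices with $z_0=je_1$, where $j=\pm i$. Split each of these with equal weights into the two matrices with $z_j=\sigma\xi_j$, where $\sigma=\pm1$. Each splitting changes a single row and so has rank one. At each of the four resulting matrices, $P_\sigma=R_\sigma=N=0$ and $E_\sigma=F(Y)$.

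Hence $W^{qc}_\lambda(Y,0)\le W_\lambda^{rc}(Y,0)\le F(Y)$. The first of these functions of $Y$ is quasiconvex and the second is rank-one convex, which proves the claim. □

**Remark 3.3.** The laminate just used is a herringbone. It consists of strips normal to $e_1$, filled alternately with fine layers normal to $\xi_i$ and to $\xi_{-i}$. On this pattern $\sigma g_j$ is the characteristic function of the region with layer normal $\xi_j$.

## 4. Rigidity of herringbone microstructures

Throughout this section we consider a sequence of measurable functions $\sigma:\mathbb T^n\to\{\pm1\}$ and maps $v\in W^{1,2}(\mathbb T^n;\mathbb R^{I_0})$ such that, with $z_a=\nabla v_a$,
$$\int (P_\sigma+R_\sigma)\to0. \tag{4.1}$$
The index of the sequence is suppressed, and all limits and bounds refer to it. We show that the functions $\sigma g_j$ are asymptotically the characteristic functions of a partition. The argument uses the polynomial
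$$q(X)=\sum_{j}(j-X_0)X_j,\qquad X\in\mathbb R^{I_0},$$
which is affine in each variable separately.

### 4.1. Higher integrability

**Lemma 4.1.** *There are fields $X:\mathbb T^n\to\mathbb R^{I_0}$, bounded in $L^p$ for every $p<\infty$, with the following properties.*

(i) *$X_a-g_a\to0$ and $\rho_a:=\nabla v_a-X_a\xi_a\to0$ in $L^2$, and $\int X_a\to0$, for $a\in I_0$.*

(ii) *$\sum_jX_j-\sigma\to0$ and $q(X)\to0$ in $L^2$.*

(iii) *$\int X_iX_j=0$ for distinct $i,j\in I$.*

*Proof.* For $j\in I$ choose even, 0-homogeneous symbols with values in $[0,1]$ and disjoint supports, smooth away from the origin. The $j$-th symbol is to equal 1 in a conical neighborhood of $\pm\xi_j$, and all symbols vanish at frequency zero. Let $T_j$ be the corresponding multipliers, and put
$$X_j=T_j\sigma,\qquad X_0=\sigma\sum_j jX_j .$$
The $L^p$-bounds and (iii) follow at once.

For a frequency $\kappa\ne0$, the vector $\hat g_i(\kappa)\xi_i+\hat h_i(\kappa)$ is a multiple of $\kappa$. Therefore
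$$|\hat g_i(\kappa)|\operatorname{dist}(\xi_i,\mathbb R\kappa)\le|\hat h_i(\kappa)| .$$
Also $\hat g_i(0)=0$. It follows that $\|(T_j-\delta_{ij})g_i\|_{L^2}\le c\|h_i\|_{L^2}$. By (4.1),
$$X_j-g_j=T_j\Big(\sigma-\sum_{i\in I}g_i\Big)+\sum_{i\in I}(T_j-\delta_{ij})g_i\to0\quad\text{in }L^2 .$$
Together with (4.1) and $\int g_a=0$, this gives (i) and the first part of (ii). Finally, $q(X)=X_0(\sigma-\sum_jX_j)$ tends to zero in $L^1$ and is bounded in $L^4$. □

### 4.2. Exact solutions on the whole space

**Lemma 4.2.** *Let $X:\mathbb R^n\to\mathbb R^{I_0}$ satisfy $\sup_{R\ge1}R^{-n}\int_{B_R}|X|^4<\infty$. Assume that each $X_a\xi_a$ is curl-free and that $q(X)=0$ a.e. Then at most one component of $X$ is nonconstant.*

*Proof.* We have $X_a(x)=G_a(\xi_a\cdot x)$ with real functions $G_a$ that define tempered distributions. Let $J$ be the set of those $j\in I$ for which $G_0$ is not a.e. equal to the constant $j$. Either $J=I$, or $G_0$ is constant and $J$ omits one index. It therefore suffices to prove that $G_j$ is constant for $j\in J$.

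For $\tau$ in a set $D\subset\mathbb R$ of full measure, $\sum_{j\in J}(j-G_0(\tau))\,G_j(j\tau+\cdot)=0$. The Fourier transform in the remaining variable gives
$$\sum_{j\in J}(j-G_0(\tau))\,e^{\mathrm ij\tau\omega}\,\hat G_j(\omega)=0,\qquad\tau\in D, \tag{4.2}$$
in the sense of distributions in $\omega$.

Fix $\omega\ne0$. We claim that the vectors $\big((j-G_0(\tau))e^{\mathrm ij\tau\omega}\big)_{j\in J}$, $\tau\in D$, span $\mathbb C^J$. Otherwise there is a nonzero trigonometric polynomial $\psi(\tau)=\sum_{j\in J}a_je^{\mathrm ij\tau\omega}$ with
$$\psi'=\mathrm i\omega G_0\psi\quad\text{on }D .$$
Since $G_0$ is real, $|\psi|^2$ is constant. Let $j_-$ and $j_+$ be the least and greatest indices with $a_j\neq0$. The frequency $(j_+-j_-)\omega$ occurs in $|\psi|^2$ with coefficient $a_{j_+}\bar a_{j_-}\ne0$, so $j_+=j_-$. Then $G_0=j_+$ on $D$, which contradicts $j_+\in J$. This proves the claim.

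Choose $|J|$ values of $\tau$ for which the coefficient matrix in (4.2) is invertible at $\omega$. It has a smooth inverse near $\omega$, so all $\hat G_j$, $j\in J$, vanish there. These distributions are thus supported at the origin, and the $G_j$ are polynomials. The growth condition makes them constant. □

### 4.3. A Jensen inequality

We return to the fields of Lemma 4.1. Let $\mathbb E_r$, $r\ge0$, denote averaging over the dyadic cubes of side $2^{-r}$. Define
$$\Delta_r=\mathbb E_{r+1}X-\mathbb E_rX,\qquad \Gamma_r^{ab}=\mathbb E_r(X_aX_b)-\mathbb E_rX_a\,\mathbb E_rX_b,$$
$$\delta=\sup_{r\ge0}\ \max_{a\ne b}\ \big(|\Gamma^{ab}_r|+|\Delta_{r,a}\Delta_{r,b}|\big).$$
The function $\delta$ measures the interaction of different components over all scales.

**Lemma 4.3.** *$\delta\to0$ in $L^p$ for every $p<\infty$.*

*Proof.* By Doob's inequality, $\delta$ is bounded in every $L^p$. It suffices to prove convergence in measure. Suppose that $|\{\delta>\varepsilon\}|>\varepsilon$ along a subsequence.

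The function $e=\sum_a|\rho_a|^2+|q(X)|$ tends to zero in $L^1$. Extend all functions periodically. By the weak type estimate, there are a constant $L$ and, for each member of the subsequence from some index on, a point $x$ such that
$$\delta(x)>\varepsilon,\qquad\mathcal M(|X|^4)(x)\le L,\qquad \mathcal Me(x)\to0 .$$
Choose $r$ and $a\ne b$ with
$$|\Gamma_r^{ab}(x)|+|\Delta_{r,a}(x)\Delta_{r,b}(x)|>\varepsilon. \tag{4.3}$$
Translate and dilate the independent variable so that the cube of generation $r$ containing $x$ becomes $[0,1)^n$. Passing to a subsequence, we may assume that $a$, $b$ and the half-size subcube containing the image of $x$ are fixed.

The rescaled fields $X_a\xi_a+\rho_a$ are still gradients. For all $R\ge1$,
$$\int_{B_R}|X|^4\le cLR^n,\qquad\int_{B_R}e\to0 .$$
A further subsequence converges weakly in $L^4_{loc}(\mathbb R^n)$ to a field $X^\infty$ with the same growth bound. Each $X_a^\infty\xi_a$ is curl-free.

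For any two distinct indices $a',b'$, choose $\zeta\perp\xi_{b'}$ with $\zeta\cdot\xi_{a'}=1$. Since $X_{b'}\xi_{b'}+\rho_{b'}$ is a gradient,
$$|\xi_{b'}|^2\operatorname{div}(X_{b'}\zeta)=\partial_{\xi_{b'}}(\zeta\cdot\rho_{b'})-\partial_\zeta(\xi_{b'}\cdot\rho_{b'})\to0\quad\text{in }H^{-1}_{loc}.$$
Apply the div-curl lemma to $X_{a'}\xi_{a'}+\rho_{a'}$ and $X_{b'}\zeta$. It shows that $X_{a'}X_{b'}\to X^\infty_{a'}X^\infty_{b'}$ in distributions, and hence weakly in $L^2_{loc}$.

In particular $q(X^\infty)=0$. By Lemma 4.2, one of $X^\infty_a$, $X^\infty_b$ is constant. Both terms in (4.3) converge to the corresponding quantities for $X^\infty$, and these are zero. This is a contradiction. □

**Lemma 4.4.** *Let $\Phi\in C^4(\mathbb R^{I_0})$ be convex in each variable separately. Assume that $\Phi$ and its derivatives up to order four grow at most polynomially. Then $\liminf\int\Phi(X)\ge\Phi(0)$.*

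*Proof.* Put $X^*=\sup_r|\mathbb E_rX|$ and $S=\sum_r|\Delta_r|^2$. Let $H=c(1+X^*)^c$ bound $\Phi$ and its derivatives up to order four on the ball of radius $3X^*$. By the inequalities of Doob and Burkholder, $H$ and $S$ are bounded in every $L^p$.

Pass from $\mathbb E_rX$ to $\mathbb E_{r+1}X$ one coordinate at a time. The increment of $\Phi$ is the sum of the one-variable increments based at $\mathbb E_rX$ and of one mixed second difference for each pair $a<b$. The mixed difference equals $\Delta_{r,a}\Delta_{r,b}\,\partial_a\partial_b\Phi$, evaluated within distance $|\Delta_r|$ of $\mathbb E_rX$. Separate convexity and $|\Delta_{r,a}\Delta_{r,b}|\le\delta^{1/2}|\Delta_r|$ give
$$\begin{aligned}\Phi(\mathbb E_{r+1}X)-\Phi(\mathbb E_rX)\ge{}&\nabla\Phi(\mathbb E_rX)\cdot\Delta_r-cH\delta^{1/2}|\Delta_r|^2\\&+\sum_{a<b}\partial_a\partial_b\Phi(\mathbb E_rX)\,\Delta_{r,a}\Delta_{r,b}.\end{aligned} \tag{4.4}$$
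Integrate and sum over $r<T$. The first term contributes zero. The second contributes at least $-c\int H\delta^{1/2}S$, which tends to zero by Lemma 4.3. We show that the contribution of the third tends to zero uniformly in $T$.

Fix $a<b$ and write $\Gamma_r=\Gamma_r^{ab}$, $\psi_r=\partial_a\partial_b\Phi(\mathbb E_rX)$. The definitions give
$$\mathbb E_r(\Delta_{r,a}\Delta_{r,b})=\Gamma_r-\mathbb E_r\Gamma_{r+1}. \tag{4.5}$$
Consequently,
$$\begin{aligned}\sum_{r<T}\int(\Gamma_{r+1}-\Gamma_r)^2&=\int(\Gamma_T^2-\Gamma_0^2)+2\sum_{r<T}\int\Gamma_r\Delta_{r,a}\Delta_{r,b}\\&\le\int(\delta^2+2\delta S)\to0 .\end{aligned} \tag{4.6}$$
By (4.5) and summation by parts,
$$\begin{aligned}\sum_{r<T}\int\psi_r\Delta_{r,a}\Delta_{r,b}={}&\int(\psi_0\Gamma_0-\psi_T\Gamma_T)+\sum_{r<T}\int(\psi_{r+1}-\psi_r)\Gamma_r\\&+\sum_{r<T}\int(\psi_{r+1}-\psi_r)(\Gamma_{r+1}-\Gamma_r).\end{aligned}$$
The first term on the right is bounded in modulus by $2\int H\delta$. In the second, expand $\psi_{r+1}-\psi_r$ by Taylor's formula. The part linear in $\Delta_r$ integrates to zero against $\Gamma_r$, and the remainders sum to at most $c\int H\delta S$. The third is bounded by $c(\int H^2S)^{1/2}$ times the square root of the right-hand side of (4.6).

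All these bounds tend to zero and are independent of $T$. Letting $T\to\infty$ gives $\int\Phi(X)\ge\Phi(\int X)-o(1)$, and $\int X\to0$. □

**Remark 4.5.** For two independent directions, Jensen's inequality for separately convex functions is Müller's theorem [17], from which we take the idea of a dyadic expansion. For three directions in a plane it fails by Šverák's example [21]. Here the constraint $q(X)\to0$ excludes the resonances behind that example.

### 4.4. Identification of the phases

**Proposition 4.6.** *Under assumption (4.1) there are measurable functions $\iota:\mathbb T^n\to I$ such that*
$$\sigma g_j-\mathbf 1_{\{\iota=j\}}\to0\quad\text{in }L^2\qquad\text{for all }j\in I .$$

*Proof.* Choose smooth functions $\phi_j\ge0$ on $\mathbb R$ with $\sum_j\phi_j=1$, with $\phi_j(i)=\delta_{ij}$ for $i,j\in I$, and with compactly supported derivatives. Let $\theta(t)=\sqrt{1+t^2}-1$, so that $|\theta'|\le1$ and $0<\theta''\le1$. With $s=\sum_jX_j$ define
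$$\Psi(X)=\sum_j\theta\big(X_j-s\phi_j(X_0)\big).$$
For $i\in I$ and any $\varepsilon>0$,
$$\partial_i^2\Psi\le\sum_j\big(\delta_{ij}-\phi_j(X_0)\big)^2\le c(X_0-i)^2,\qquad\partial_0^2\Psi\le c(s^2+|s|)\le c_\varepsilon s^2+\varepsilon .$$
On the other hand, $\partial_i^2(q^2)=2(X_0-i)^2$ and $\partial_0^2(q^2)=2s^2$. Hence
$$\Phi=\Lambda q^2+\varepsilon X_0^2-\Psi$$
is separately convex if $\Lambda=\Lambda(\varepsilon)$ is large, and $\Phi(0)=0$. Lemmas 4.1 and 4.4 yield
$$\limsup\int\Psi(X)\le\varepsilon\limsup\int X_0^2 .$$
Since $\varepsilon$ is arbitrary, $X_j-s\phi_j(X_0)\to0$ in measure, and therefore in $L^2$. By Lemma 4.1(ii),
$$\sigma X_j-\phi_j(X_0)\to0\quad\text{in }L^2 .$$
Lemma 4.1(iii) now gives $\int\phi_i(X_0)\phi_j(X_0)\to0$ for $i\ne j$.

Let $\iota(x)$ be the first index maximizing $\phi_j(X_0(x))$. Then
$$0\le1-\phi_\iota\le1-\sum_j\phi_j^2=\sum_{i\ne j}\phi_i\phi_j .$$
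Thus $\phi_j(X_0)-\mathbf 1_{\{\iota=j\}}\to0$ in $L^1$, and by boundedness in $L^2$. Lemma 4.1(i) completes the proof. □

## 5. Universality

**Theorem 5.1.** *Let $n\ge2$, let $F$ be given by (3.1) and $W_\lambda$ by (3.2), and let $\square\in\{qc,rc\}$.*

(i) *As $\lambda\to\infty$, $W_\lambda^\square(\cdot,0)\to F^\square$ locally uniformly, and the contrast of $W_\lambda$ tends to zero.*

(ii) *For every $\lambda>0$, the nonnegative functions $W_\lambda^\square(\cdot,0)$ and $F^\square$ have the same zeros. In particular, if $C$ is the identity and all $w_i=0$, then*
$$\{A_1,\dots,A_k\}^{qc}=\{A\in\mathbb R^{m\times n}:W_\lambda^{qc}(A,0)=0\}.$$

*Proof.* By Lemmas 3.1 and 3.2, only lower bounds remain to be proved. Consider a bounded sequence of matrices $A^l$ and numbers $\lambda_l$ in one of two situations:

(a) $\lambda_l\to\infty$;

(b) $\lambda_l=\lambda$ and $A^l=A$, with $W_\lambda^\square(A,0)=0$.

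It suffices to show in both cases that
$$F^\square(A^l)\le W^\square_{\lambda_l}(A^l,0)+o(1). \tag{5.1}$$

There are periodic Lipschitz maps $(u,v)$, depending on $l$, such that $Y=A^l+\nabla u$ and $z=\nabla v$ satisfy
$$\int W_{\lambda_l}(Y,z)\le W_{\lambda_l}^\square(A^l,0)+\frac1l,\qquad\int F(Y)\ge F^\square(A^l)-\frac1l. \tag{5.2}$$
For $\square=qc$ this is Proposition 2.1(i). For $\square=rc$, take a nearly optimal laminate of finite order. Its projection onto the first $m$ rows is a laminate of finite order with barycenter $A^l$. Approximating the laminate as in Proposition 2.1(ii) gives (5.2).

Let $\sigma(x)$ measurably select the smaller of $Q_\pm$. Since $\int N=0$,
$$\int W_{\lambda_l}(Y,z)=\int\big(E_\sigma+\lambda_lR_\sigma+\lambda_l^2P_\sigma\big).$$
This quantity is bounded in case (a), by Lemma 3.2, and tends to zero in case (b). So (4.1) holds in both cases, and Proposition 4.6 provides the functions $\iota$.

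The function $E_\sigma^{1/2}$ is a fixed seminorm of $(Y,\sigma g)$. If $\sigma g$ is replaced by the coordinate vector $e_\iota\in\mathbb R^I$, its square becomes $|Y-A_{|\iota|}|_C^2+w_{|\iota|}\ge F(Y)$. Hence
$$\Big(\int F(Y)\Big)^{1/2}\le\Big(\int E_\sigma\Big)^{1/2}+c\,\|\sigma g-e_\iota\|_{L^2}\le\Big(\int W_{\lambda_l}(Y,z)\Big)^{1/2}+o(1).$$
Together with (5.2), this proves (5.1). □

**Theorem 5.2.** *Let $n\ge2$, let $f:\mathbb R^{m\times n}\to\mathbb R$ be quasiconvex, and let $R,\varepsilon>0$. There are $M>m$ and a double-well energy $W$ on $\mathbb R^{M\times n}$, of contrast at most $\varepsilon$, such that*
$$|W^{qc}(A,0)-f(A)|\le\varepsilon\qquad\text{for }|A|\le R .$$

*Proof.* The function $f$ is continuous. Adding a constant to $f$ and to $W$, we may assume that $f\ge0$ on the closed ball $\mathcal B$ of radius $R$. Put
$$F_L(Y)=\min_{B\in\mathcal B}\big(L|Y-B|^2+f(B)\big).$$
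We claim that $F_L^{qc}\ge f-\varepsilon/2$ on $\mathcal B$ for large $L$.

Otherwise there are $L_l\to\infty$, $A^l\in\mathcal B$, periodic Lipschitz maps $\varphi_l$ and measurable $B_l:\mathbb T^n\to\mathcal B$ with
$$\int\big(L_l|A^l+\nabla\varphi_l-B_l|^2+f(B_l)\big)\le f(A^l)-\varepsilon/2 .$$
By Proposition 2.1(iii), there are uniformly Lipschitz periodic maps $\psi_l$ with $A^l+\nabla\psi_l-B_l\to0$ in $L^2$. Then $\int f(A^l+\nabla\psi_l)\le f(A^l)-\varepsilon/2+o(1)$, contrary to quasiconvexity.

Fix such an $L$. For a sufficiently dense finite set $\{A_i\}\subset\mathcal B$, the function $F(Y)=\min_i(L|Y-A_i|^2+f(A_i))$ satisfies $F\le f+\varepsilon/2$ on $\mathcal B$. Also $F\ge F_L$ everywhere. Thus $|F^{qc}-f|\le\varepsilon/2$ on $\mathcal B$, and Theorem 5.1(i) finishes the proof. □

**Remark 5.3.**

(i) Every function $W^{qc}(\cdot,0)$ is quasiconvex. Theorem 5.2 therefore identifies the closure of these functions under locally uniform convergence as the class of all finite quasiconvex functions.

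(ii) The same $W_\lambda$ serves both envelopes in Theorem 5.1. Any gap $F^{rc}(A)-F^{qc}(A)$ of an energy (3.1) is thus inherited, up to an arbitrarily small error, by a double well of arbitrarily small contrast. The examples in [3, 9] exhibit a gap with far fewer components.

(iii) Lemma 4.3 uses compactness, so no rate is obtained in Theorem 5.1(i). Part (ii) is exact, and it is the only part needed in the next section.

## 6. Illustrative example: 0/1 polytopes and linear programming

Let $n=2$. For an integer matrix $S$ with $b$ columns and an integer vector $r$, consider the possibly empty polytope
$$\Pi=\operatorname{conv}\{\beta\in\{\pm1\}^b:S\beta=r\}.$$
For $1\le j\le b$ and $\kappa=\pm1$ let $H_{j,\kappa}=\{p\in\mathbb R^b:Sp=r,\ p_j=\kappa\}$. We assume that at least one of these affine spaces is nonempty. Let $K_{j,\kappa}$ consist of the orthogonal projections of $\pm be_1,\dots,\pm be_b$ onto $H_{j,\kappa}$; it is empty if $H_{j,\kappa}$ is. The convex hull of these $2b$ points contains the cube, so
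$$H_{j,\kappa}\cap[-1,1]^b\subset\operatorname{conv}K_{j,\kappa}. \tag{6.1}$$

We use variables $U=(\beta,\mu^+,\mu^-)\in\mathbb R^{3b}$ and $V=(\tau,y)\in\mathbb R^{1+b}$. The pair $(U,V)$ is identified with the matrix
$$\begin{pmatrix}U&0\\0&V\end{pmatrix}\in\mathbb R^{(4b+1)\times2}.$$
Let $\mathbf 1=(1,\dots,1)$. Define $K$ as the set of the at most $8b^2$ points with
$$\tau=\pm1,\qquad\beta=\kappa be_j,\qquad\mu^{\tau}=be_j-\mathbf 1,\qquad\mu^{-\tau}=0,\qquad y=\tau p,$$
where $1\le j\le b$, $\kappa=\pm1$ and $p\in K_{j,\kappa}$. Let $A(\beta)$ be the point with $U=(\beta,0,0)$ and $V=0$.

**Lemma 6.1.** *$A(\beta)\in K^{qc}$ if and only if $\beta\in\Pi$.*

*Proof.* The set $K^{qc}$ is convex in $U$ for fixed $V$, and in $V$ for fixed $U$. For the "if" part it therefore suffices to treat $\beta\in\{\pm1\}^b$ with $S\beta=r$.

First split $V=0$ into $V=\tau(1,\beta)$, $\tau=\pm1$. Next split $U$ with equal weights into the $b$ points with first block $\beta_jbe_j$ and with $\mu^\tau=be_j-\mathbf 1$, $\mu^{-\tau}=0$. Finally, by (6.1), $y=\tau\beta$ is a convex combination of points $\tau p$ with $p\in K_{j,\beta_j}$. All resulting points lie in $K$.

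For the converse, put $\mu=\mathbf 1+\mu^++\mu^-$ and
$$\begin{aligned}\Theta={}&|(1-\tau)\mu^+|^2+|(1+\tau)\mu^-|^2+|Sy-\tau r|^2\\&+\sum_{i=1}^b\big((\tau\beta_i-\mu_iy_i)^2+(y_i\beta_i-\tau\mu_i)^2\big).\end{aligned}$$
This function vanishes on $K$. It is *biconvex*, that is, convex in $U$ and in $V$ separately. If $\Theta=0$ and $|\tau|=1/2$, then successively $\mu=\mathbf 1$, $y=\tau\beta$, $\beta_i^2=1$ and $S\beta=r$. In that case $\beta\in\Pi$.

Suppose that $A^0=A(\beta^0)\in K^{qc}$ with $\beta^0\notin\Pi$. By Proposition 2.1(i) and (iii), there are $R$ and periodic maps $\varphi_l$ with
$$|A^0+\nabla\varphi_l|\le R,\qquad\operatorname{dist}(A^0+\nabla\varphi_l,K)\to0\quad\text{in }L^2 .$$
We may assume $K\subset B_R$.

Choose an affine function $\alpha$ with $\alpha(\beta^0)>0$ and $\alpha<0$ on $\Pi$. By compactness, for small $\varepsilon>0$ we have $\Theta>\varepsilon\alpha(\beta)$ on $\{|\tau|=1/2\}\cap\overline B_{R+1}$. Define
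$$\Phi=\begin{cases}\max\{\Theta,\varepsilon\alpha(\beta)\}&\text{if }|\tau|<1/2,\\ \Theta&\text{otherwise.}\end{cases}$$
Near $\{|\tau|=1/2\}$ we have $\Phi=\Theta$, so $\Phi$ is continuous and biconvex in $B_{R+1}$. It vanishes on $K$ and is positive at $A^0$. After mollification, $\Phi$ is smooth and biconvex near $\overline B_R$, and
$$\Phi(A^0)>\max_K\Phi. \tag{6.2}$$

Write
$$A^0+\nabla\varphi_l=\begin{pmatrix}U&U'\\V'&V\end{pmatrix}.$$
Then $U',V'\to0$ in $L^2$, $\partial_2U=\partial_1U'$ and $\partial_1V=\partial_2V'$. Let the subscript $t$ denote evolution by the heat equation on $\mathbb T^2$. This evolution keeps the values in $\overline B_R$, converges to the mean, and satisfies $\int_0^\infty\|\nabla f_t\|_{L^2}^2\,dt\le\frac12\|f\|_{L^2}^2$. Biconvexity gives
$$\begin{aligned}\int\Phi(U,V)-\Phi(A^0)&=\int_0^\infty\!\!\int\sum_{i=1}^2D^2\Phi(U_t,V_t)\big[\partial_i(U_t,V_t),\partial_i(U_t,V_t)\big]\,dt\\&\ge-c\int_0^\infty\!\!\int\big(|\partial_1U_t||\partial_2V'_t|+|\partial_1U_t'||\partial_2V_t|\big)\,dt\\&\ge-c\big(\|U\|_{L^2}\|V'\|_{L^2}+\|U'\|_{L^2}\|V\|_{L^2}\big)\to0 .\end{aligned}$$
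But $\limsup\int\Phi(U,V)\le\max_K\Phi$. This contradicts (6.2). □

The gluing by a maximum is the usual localization device for directionally convex hulls, cf. [14]. For the use of the heat flow to prove quasiconvexity inequalities, cf. [4].

**Theorem 6.2.** *Fix $\gamma>0$, and consider double-well energies $W$ on $\mathbb R^{M\times2}$ of contrast at most $\gamma$.*

(i) *It is NP-hard to decide, given $M$ and the rational coefficients of $Q_\pm$, whether $W^{qc}(0)=0$.*

(ii) *There is an absolute constant $c>0$ with the following property. For infinitely many $M$ there are such a $W$ and a linear subspace $\mathcal L$ on which $W^{qc}\ge0$, for which $\{Z\in\mathcal L:W^{qc}(Z)=0\}$ is a polytope that is not an affine image of any polyhedron defined by fewer than $2^{cM^{1/4}}$ inequalities.*

*Proof.* Apply (3.2) to $F=\operatorname{dist}^2(\cdot,K)$, so that $M=O(b^2)$. The points of $K$ are rational and can be computed from $S,r$ in polynomial time. By Lemma 3.1, an integer $\lambda$ of polynomial bit length gives contrast at most $\gamma$. Thus $W=W_\lambda$ can be computed in polynomial time. By Theorem 5.1(ii) and Lemma 6.1,
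$$W^{qc}(A(\beta),0)\ge0,\quad\text{with equality if and only if }\beta\in\Pi. \tag{6.3}$$

(i) Let $S$ be a row of $b\ge2$ positive integers and let $r=0$. Then $\Pi=-\Pi$, so $0\in\Pi$ exactly when $S\beta=0$ has a solution in $\{\pm1\}^b$. This is the NP-complete partition problem [12].

(ii) By [8], every polyhedron that has the correlation polytope $\operatorname{conv}\{pp^T:p\in\{0,1\}^d\}$ as an affine image needs $2^{\Omega(d)}$ inequalities. Take 0/1 variables $p_i$ and, for $i<j$, variables $x_{ij}^{00},x_{ij}^{01},x_{ij}^{10},x_{ij}^{11}$ with sum 1 and with
$$x_{ij}^{10}+x_{ij}^{11}=p_i,\qquad x_{ij}^{01}+x_{ij}^{11}=p_j .$$
Each $p$ extends uniquely to a solution, and $x_{ij}^{11}=p_ip_j$. After an affine change to $\pm1$ variables, we obtain a polytope $\Pi$ with $b=O(d^2)$ that maps affinely onto the correlation polytope. Since $M=O(d^4)$, the claim follows from (6.3). □

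**Remark 6.3.** The linear-programming approach of [2] therefore has no exact counterpart of polynomial size for general vectorial double wells, in the sense of (ii), however close the two moduli are. Theorem 6.2 concerns exact answers and unbounded $M$. It does not address approximation for fixed $M$.

## 7. A further example: two-phase composites

The wells can also be centered at the origin, as in optimal design with two linear materials. Append one more row $z_*$ to $Z$. In $P_\sigma$, with $s=\sum_jg_j$, replace $(s-\sigma)^2$ by
$$(s-\sigma z_*\cdot e_1)^2+8k|z_*|^2. \tag{7.1}$$
Then (3.2) defines two quadratic forms $\tilde Q_\pm$. A periodic composite is a measurable function $\sigma:\mathbb T^n\to\{\pm1\}$, and its effective energy is
$$\tilde Q^\sigma_{\rm eff}(Z)=\inf_\varphi\int\tilde Q_{\sigma(x)}(Z+\nabla\varphi),$$
with $\varphi$ periodic and Lipschitz.

**Corollary 7.1.** *Let $n\ge2$ and let $F$ be given by (3.1). The forms $\tilde Q_\pm$ are positive definite. As $\lambda\to\infty$,*
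$$\inf_\sigma\tilde Q^\sigma_{\rm eff}(A,0,e_1)-8k\lambda^2\to F^{qc}(A)\qquad\text{locally uniformly in }A .$$

*Proof.* Since $s^2\le2k|g|^2$, the expression (7.1) is at least $s^2-s^2/(8k+1)\ge s^2-\frac14|g|^2$. By (3.3), $\tilde Q_\sigma$ is nonnegative and can vanish only if $g=0$ and $h=0$. In that case $z_*$, $z_0$ and $Y$ vanish as well.

The choice $z_*\equiv e_1$ and Lemma 3.2 show that the left-hand side is at most $F^{qc}(A)$. For a general competitor,
$$\int|z_*|^2=1+\int|z_*-e_1|^2,\qquad(s-\sigma z_*\cdot e_1)^2+8k|z_*-e_1|^2\ge\tfrac12(s-\sigma)^2 .$$
After subtraction of $8k\lambda^2$, its energy is therefore at least $\int(E_\sigma+\lambda R_\sigma+\frac12\lambda^2P_\sigma)$. The lower bound follows as in case (a) of the proof of Theorem 5.1. □

## References

[1] G. Allaire, R.V. Kohn: Optimal bounds on the effective behavior of a mixture of two well-ordered elastic materials. *Quart. Appl. Math.* **51** (1993), 643–674.

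[2] S. Bartels, T. Roubíček: Linear-programming approach to nonconvex variational problems. *Numer. Math.* **99** (2004), 251–287.

[3] P. Bogdan: On fourteen problems in the theory of composites. Preprint (2026), arXiv:2611.29402.

[4] G. Bruno, F. Pasqualotto: Quasiconvexity for the Dacorogna–Marcellini energy. Preprint (2026), arXiv:2608.06367.

[5] D.L. Burkholder: Distribution function inequalities for martingales. *Ann. Probab.* **1** (1973), 19–42.

[6] I.V. Chenchiah, K. Bhattacharya: The relaxation of two-well energies with possibly unequal moduli. *Arch. Ration. Mech. Anal.* **187** (2008), 409–479.

[7] B. Dacorogna: *Direct Methods in the Calculus of Variations.* 2nd ed., Springer, New York, 2008.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf: Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62** (2015), Article 17.

[9] Four rectangles that no laminate reproduces: negative answers to Milton's Problems 5, 2 and 1. Preprint (2026), arXiv:2612.32605.

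[10] L. Grafakos: *Classical Fourier Analysis.* 3rd ed., Springer, New York, 2014.

[11] G.H. Hardy, J.E. Littlewood, G. Pólya: *Inequalities.* 2nd ed., Cambridge University Press, 1952.

[12] R.M. Karp: Reducibility among combinatorial problems. In: *Complexity of Computer Computations.* Plenum, New York (1972), 85–103.

[13] R.V. Kohn: The relaxation of a double-well energy. *Contin. Mech. Thermodyn.* **3** (1991), 193–236.

[14] J. Matoušek: On directional convexity. *Discrete Comput. Geom.* **25** (2001), 389–403.

[15] G.W. Milton: Some open problems in the theory of composites. *Phil. Trans. R. Soc. A* **379** (2021), 20200115.

[16] G.W. Milton, A.V. Cherkaev: Which elasticity tensors are realizable? *J. Eng. Mater. Technol.* **117** (1995), 483–493.

[17] S. Müller: Rank-one convexity implies quasiconvexity on diagonal matrices. *Internat. Math. Res. Notices* (1999), No. 20, 1087–1095.

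[18] S. Müller: Variational models for microstructure and phase transitions. In: *Lecture Notes in Math.* **1713**, Springer, Berlin (1999), 85–210.

[19] F. Murat: Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) **5** (1978), 489–507.

[20] A.C. Pipkin: Elastic materials with two preferred states. *Quart. J. Mech. Appl. Math.* **44** (1991), 1–15.

[21] V. Šverák: Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh* **120A** (1992), 185–189.

[22] K. Zhang: A construction of quasiconvex functions with linear growth at infinity. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) **19** (1992), 313–326.
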